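# Triple Ties Determine When Randomization Improves Adversarial Robustness at Small Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two classes, randomized classifiers cannot improve on the optimal adversarial risk of deterministic ones. With three or more they can, and Gnecco Heredia et al. asked for which data distributions this happens. We answer this question for generic smooth densities and small $\ell^p$ budgets $\varepsilon$, $1<p<\infty$. If no point has three Bayes-optimal labels, randomization gains exactly nothing. If some point does, the gain is of exact order $\varepsilon^{3/2}$. In particular, randomization strictly helps for three Gaussian classes with a common covariance and non-collinear means. Our starting point is the truncation of higher order interactions between classes, which García Trillos, Jacobs, Kim and Werenski used to compute adversarial lower bounds. We turn it into a derandomization procedure, and then show that the interactions of order three that survive it cannot be removed.

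## 1. Introduction

Randomizing a prediction is a natural defense against adversarial examples, since the attacker must choose a perturbation before the label is drawn [PER+20]. Whether this lowers the best achievable risk depends on the number of classes. For two classes and unrestricted classifiers it never does [BGM23, GPM+23]. For three or more, there are finitely supported distributions on which it does [FMS18, GJK23, DDB+23].

Gnecco Heredia, Sammut, Pydi, Pinot, Negrevergne and Chevaleyre [GSP+25] asked for a characterization of the distributions on which randomization improves multiclass robustness. Theirs is the closest work to ours. For finitely supported distributions, they show that a positive gap requires a hole, an anti-hole or a missing clique in the conflict hypergraph, and they construct examples with gap close to $1/2$. Their conditions are not sufficient, and they expect that no efficiently checkable criterion exists for discrete data. Countable conflict hypergraphs are considered in [CCH26].

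These examples place atoms at distances tuned to the budget, and their gap disappears when the budget decreases. They do not decide whether randomization helps for a fixed distribution with a density. To our knowledge, this was unknown even for three Gaussians.

We show that for small budgets the answer can be read off the ordinary Bayes classifier. We use the idea of [GJKW24] that, for small $\varepsilon$, interactions among many classes can be discarded at a cost controlled by their mass. That work truncates the adversary's transport plan in order to save computation. We truncate the learner's classifier, keeping at each point only the labels whose log-posterior is within $O(\sqrt\varepsilon)$ of the largest. Wherever at most two labels remain, the classifier can be rounded without loss.

Where three labels remain, we magnify by $\varepsilon^{-1/2}$ and obtain a total variation problem for simplex-valued maps. Small-budget perimeter limits of this kind were developed for two classes in [BGM23, BS24]; see also [MMS26]. Our limit is a continuum form of the multiway cut relaxation of [CKR00], used in imaging by [ZGFN08]. Non-binary solutions of that relaxation at triple junctions were observed numerically in [CCP12]. We prove that, in our setting, no partition can be a minimizer.

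### 1.1. Our contributions

- We give a non-asymptotic upper bound on the gain from randomization in terms of the probability that three labels are nearly tied (Theorem 3.1). It requires only Lipschitz log-densities.
- We prove that a nondegenerate triple tie forces a gain of at least $c\varepsilon^{3/2}$, whatever the densities are elsewhere (Theorem 3.3).
- We deduce a necessary and sufficient condition, with the sharp rate, for smooth densities and almost all class priors (Theorem 3.6). We also obtain the sharp rate for Gaussian mixtures, and show that the lower bound can fail for $p\in\{1,\infty\}$.

The characterization concerns densities and small budgets. We do not claim one for arbitrary distributions at arbitrary budgets.

### 1.2. Outline

Section 2 fixes the setting. Section 3 presents the derandomization procedure and the main results. Section 4 treats examples, and Section 5 lists remaining questions. The longer proofs are in the Appendix.

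## 2. Preliminaries

### 2.1. Basic concepts and notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $\mathcal Y=\{1,\dots,K\}$. We write $\|\cdot\|$ for the $\ell^p$ norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. Set
$$B(x,r)=\{y\in\mathcal X:\|y-x\|<r\},\qquad U(x,r)=\{y\in\mathbb R^d:|y-x|<r\},\qquad U_r=U(0,r).$$

The data distribution is described by densities $\rho_1,\dots,\rho_K$ on $\mathcal X$, which include the class priors. Its feature marginal is $\mu(dx)=\sum_i\rho_i(x)\,dx$.

Let $\Delta_{\mathcal Y}$ be the probability simplex, with vertices $\mathbf e_i$. A *randomized classifier* is a Borel map $f:\mathcal X\to\Delta_{\mathcal Y}$. It is *deterministic* if all its values are vertices. We denote the two families by $\mathcal F$ and $\mathcal F_{\rm det}$.

### 2.2. The randomization gap

For a bounded function $u$, let $Iu(x)=\inf_{B(x,\varepsilon)}u$. This function is upper semicontinuous. The adversarial accuracy of $f$, which is one minus its adversarial risk, is
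$$A(f;\rho)=\sum_{i\in\mathcal Y}\int_{\mathcal X}\rho_i\,If_i\,dx .$$
The *randomization gap* is
$$G(\varepsilon)=\sup_{f\in\mathcal F}A(f;\rho)-\sup_{f\in\mathcal F_{\rm det}}A(f;\rho)\ \ge 0 .$$

Closed balls give the same accuracies. Indeed, $\{x:\operatorname{dist}(x,E)=\varepsilon\}$ is Lebesgue null for every set $E$. Applying this to $E=\{f_i<a\}$ for rational $a$ shows that the two infima agree almost everywhere.

### 2.3. Interactions and ties

In [GJKW24], an interaction is a set of differently labeled points that the adversary can move to a common location. Two adjustments are needed for our purpose. First, when all densities are positive, all $K$ classes interact everywhere. Second, pairwise interactions alone can create a gap, as the five-cycle in [GSP+25] shows. We therefore count the labels that the *classifier* uses within a ball, and control this number through ties.

Let $m=\max_i\rho_i$. For positive densities, define
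$$h_i=\log\frac{m}{\rho_i},\qquad T_s=\{x\in\mathcal X:\ h_i(x)\le s\text{ for at least three labels } i\}.$$
Points of $T_0$ are *triple ties*: they have at least three Bayes-optimal labels.

## 3. Main results

### 3.1. Truncation and rounding

Assume that the densities are positive and that, for some $L,L_0>0$,
$$\log(\rho_i/\rho_j)\text{ is $L$-Lipschitz and }\log\rho_i\text{ is $L_0$-Lipschitz for }\|\cdot\|,\quad\text{for all }i,j. \tag{3.1}$$
In particular each $h_i$ is $L$-Lipschitz. Put
$$t=\max\Big\{2\sqrt{(d+K)L\varepsilon},\ 2L_0\varepsilon\Big\},\qquad r=\frac tL, \tag{3.2}$$
and define
$$\chi_i=\min\Big\{1,\frac{(6t-h_i)_+}{t}\Big\},\qquad \varphi_i=\frac{(t-h_i)_+}{\sum_k(t-h_k)_+}.$$

> **Algorithm 1** (Derandomization by truncation). *Input:* $f\in\mathcal F$.
>
> **Step 1 (truncate).** Set $f'_i=\chi_if_i+\varphi_i\sum_k(1-\chi_k)f_k$.
>
> **Step 2 (clean).** For each $k$, take a maximal $r/2$-separated subset of $Z_k=\{4t<h_k<6t\}\setminus T_{7t}$. Go through all these points $x_0$ in sequence. At each one, overwrite the classifier on $B(x_0,r-\varepsilon)$ with a Bayes-optimal label of $x_0$. Call the result $f''$.
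>
> **Step 3 (round).** Draw one uniform $\xi\in(0,1)$. Give each $x$ the label $\min\{i:f''_1(x)+\dots+f''_i(x)\ge\xi\}$.
>
> **Step 4 (patch).** Take a grid of half-open cubes of side $r/d$, shifted as in Appendix A.1. Overwrite each cube that meets $T_{7t}$ with a label that is Bayes-optimal at one of its points in $\mathcal X$.
>
> *Output:* a deterministic classifier.

**Theorem 3.1.** *Let $1\le p\le\infty$ and assume (3.1). If $t\le1$, then*
$$G(\varepsilon)\le 2d\,t\,\mu(T_{9t}).$$
*In particular, $G(\varepsilon)=0$ whenever $T_{9t}$ is empty.*

**Remark 3.2.** If $\mu(T_s)=O(s^\alpha)$, then $G(\varepsilon)=O(\varepsilon^{(1+\alpha)/2})$. This hypothesis is the margin condition of [MT99], with the third most likely label in place of the second. Ordinary two-class decision boundaries contribute nothing to the bound.

### 3.2. Interactions that cannot be truncated

The next theorem assumes nothing about the densities away from the tie. We write $\mathcal H^{d-2}$ for Hausdorff measure, which is counting measure when $d=2$.

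**Theorem 3.3.** *Let $d\ge2$ and $1<p<\infty$. Let $\Sigma\subset\operatorname{int}\mathcal X$ be compact with $\mathcal H^{d-2}(\Sigma)>0$, and suppose that the densities are $C^1$ near $\Sigma$. Suppose that at every point of $\Sigma$,*
$$\rho_1=\rho_2=\rho_3=m>0,\qquad \nabla(\rho_2-\rho_1)\text{ and }\nabla(\rho_3-\rho_1)\text{ are linearly independent.}$$
*Then there is $c>0$ such that $G(\varepsilon)\ge c\,\varepsilon^{3/2}$ for all sufficiently small $\varepsilon$.*

The proof reduces to a statement with no budget in it. For $u\in BV_{\rm loc}(\mathbb R^d)$, let $|Du|_*$ be the total variation measure of $Du$ with respect to $\|\cdot\|_*$. Given a finite set $J$ and affine functions $\ell_i(y)=\langle a_i,y\rangle-b_i$, define
$$\mathcal E(v;U)=\sum_{i\in J}\Big(|Dv_i|_*(U)-\int_U\ell_iv_i\Big),\qquad v\in BV_{\rm loc}(\mathbb R^d;\Delta_J).$$
We call $f$ a *local minimizer* if $\mathcal E(f;U)\le\mathcal E(v;U)$ for every ball $U$ and every such $v$ that equals $f$ outside a compact subset of $U$.

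**Proposition 3.4.** *Let $1<p<\infty$ and $\{1,2,3\}\subseteq J$, and let $a_1,a_2,a_3$ be affinely independent. Then no local minimizer of $\mathcal E$ is vertex-valued almost everywhere.*

**Remark 3.5.** Informally, each class loses $\varepsilon$ times the perimeter of its decision region. At a triple junction each region would gain from rounding its corner, but a partition cannot round all three corners at once. Adding input noise of size $\delta$, as in randomized smoothing [CRK19] but without the majority vote, does round all three. Per unit of junction, this gains order $\varepsilon\delta$. Confining the noise to distance $R$ from the junction costs order $\delta^2R+\varepsilon\delta^2/R$. Taking $R=\sqrt\varepsilon$ and $\delta$ a small multiple of $R$ explains the exponent $3/2$.

### 3.3. The characterization

**Theorem 3.6.** *Let $1<p<\infty$ and let $\mathcal X$ be a convex polytope, such as $[0,1]^d$. Let $\rho_i=\pi_iq_i$, where the class-conditional densities $q_i$ extend to positive $C^\infty$ functions near $\mathcal X$. For Lebesgue almost every prior $\pi\in\Delta_{\mathcal Y}$, the following holds.*

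1. *If there is no triple tie, then $G(\varepsilon)=0$ for all sufficiently small $\varepsilon$.*
2. *If there is a triple tie, then there are $c,C>0$ such that $c\,\varepsilon^{3/2}\le G(\varepsilon)\le C\varepsilon^{3/2}$ for all sufficiently small $\varepsilon$.*

Part 1 holds for every positive prior. The exceptional priors only serve to exclude degenerate ties in part 2.

## 4. Examples

### 4.1. Gaussian mixtures

**Corollary 4.1.** *Let $\mathcal X=\mathbb R^d$, $K\ge3$ and $1<p<\infty$. Let the classes be Gaussian with a common nonsingular covariance and arbitrary positive priors, and suppose that no three means are collinear. Then $G(\varepsilon)=\Theta(\varepsilon^{3/2})$ as $\varepsilon\to0$.*

Thus, in the model of linear discriminant analysis, every deterministic classifier is suboptimal at every sufficiently small positive budget.

### 4.2. The endpoint norms

**Proposition 4.2.** *In $\mathbb R^2$, take three equally likely Gaussian classes with identity covariance and means $(0,0)$, $(1,0)$, $(0,1)$. For $p=\infty$ and $\varepsilon<1/2$, we have $G(\varepsilon)=0$.*

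*Proof.* We may use closed balls. Let $s_1=(1,1)$, $s_2=(-1,1)$ and $s_3=(1,-1)$. Every $f\in\mathcal F$ satisfies
$$A(f;\rho)\le\sum_i\int\rho_i(x)f_i(x+\varepsilon s_i)\,dx\le\int\max_i\rho_i(x-\varepsilon s_i)\,dx.$$
The Bayes regions of the shifted mixture are
$$\{x_1<\tfrac12,\ x_2<\tfrac12\},\qquad\{x_1>\tfrac12,\ x_1>x_2\},\qquad\{x_2>\tfrac12,\ x_2>x_1\}.$$
If $x+\varepsilon s_i$ lies in the $i$th region, then so does the whole $\ell^\infty$ ball around $x$. Hence the deterministic classifier with these regions attains both inequalities. ∎

This mixture has a nondegenerate triple tie at $(\frac12,\frac12)$. Rotating it by $45^\circ$ gives a corresponding example for $p=1$. The range of $p$ in Theorem 3.3 therefore cannot be enlarged.

## 5. Conclusion and future works

For generic smooth data and small budgets, randomization is useful exactly when three classes tie for the Bayes label. Away from such ties, truncation leaves two labels at a time and rounding is lossless.

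Two questions remain. We have not shown that $G(\varepsilon)/\varepsilon^{3/2}$ converges, although a limit given by an integral over the triple ties seems plausible. Also, for $p\in\{1,\infty\}$ the upper bound holds, but we do not know which junctions produce a gap.

## Appendix A

### A.1. Analysis of Algorithm 1

*Proof of Theorem 3.1.* The argument does not use that $\mu$ has total mass one. Put $\beta=\varepsilon/r=L\varepsilon/t$. By (3.2), $\beta\le t/(4(d+K))$. Since $1-t/2\ge e^{-t}$ on $[0,1]$,
$$1-2K\beta\ge e^{-t},\qquad(1-2\beta)^d\ge e^{-t},\qquad \varepsilon<r/2. \tag{A.1}$$
We use auxiliary densities that slightly favor unlikely labels:
$$\tilde\rho_k=e^{t}\rho_k\ \text{ on }\{h_k>4t\},\qquad\tilde\rho_k=\rho_k\ \text{ elsewhere}.$$
They satisfy $\rho_k\le\tilde\rho_k\le m$.

**Step 1.** The map $f'$ is a classifier, and it has the property
$$\text{label $k$ has probability zero on }\{h_k\ge6t\},\text{ for every }k. \tag{A.2}$$
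We claim that $A(f';\tilde\rho)\ge A(f;\rho)$.

Let $S=\sum_k(t-h_k)_+$, so that $S\ge t$. The Lipschitz bound on the $h_k$ gives
$$\sum_iI\varphi_i\ge\frac{S-KL\varepsilon}{S+KL\varepsilon}\ge1-2K\beta\ge e^{-t}.$$
If $I\varphi_i(x)>0$, then $\rho_i(x)\ge e^{-t}m(x)$. Hence $\sum_i\tilde\rho_iI\varphi_i\ge e^{-2t}m$. On nonnegative functions $I$ is superadditive and supermultiplicative, so
$$\sum_i\tilde\rho_i\,If'_i\ \ge\ \sum_kIf_k\cdot\Big[\tilde\rho_k\,I\chi_k+e^{-2t}m\,I(1-\chi_k)\Big].$$

If $h_k(x)\le4t$, then $\chi_k=1$ on $B(x,\varepsilon)$ and the bracket equals $\rho_k$. If $h_k(x)>4t$, then $e^{-2t}m\ge e^t\rho_k=\tilde\rho_k$, and the bracket is at least
$$e^t\rho_k\big(I\chi_k+I(1-\chi_k)\big)\ge e^t(1-2\beta)\rho_k\ge\rho_k.$$
This proves the claim.

**Step 2.** Let $g$ satisfy (A.2), let $x_0\in Z_k$, and let $j$ be Bayes-optimal at $x_0$. We show that overwriting $g$ with $\mathbf e_j$ on $B(x_0,r-\varepsilon)$ does not decrease $A(g;\tilde\rho)$. The operation preserves (A.2), because $h_j<t$ on $B(x_0,r)$.

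Since $x_0\notin T_{7t}$, every label other than $j$ and $k$ has $h_i>6t$ on $B(x_0,r)$, and so has probability zero there. The functions $Ig_i$ change only on $B(x_0,r)$. The function $Ig_j$ decreases nowhere, and it becomes $1$ on $B(x_0,r-2\varepsilon)$. The change in accuracy is therefore at least
$$\int_{B(x_0,r-2\varepsilon)}\rho_j\,(1-Ig_j)-\int_{B(x_0,r)}\tilde\rho_k\,Ig_k. \tag{A.3}$$

We compare the two terms by a pairwise attack. Let $\Psi(x)=x_0+(1-2\beta)(x-x_0)$. By convexity of $\mathcal X$, it maps $B(x_0,r)$ injectively into $B(x_0,r-2\varepsilon)$. Its Jacobian is at least $e^{-t}$ by (A.1). For $x\in B(x_0,r)$, the midpoint of $x$ and $\Psi(x)$ lies in the $\varepsilon$-balls around both points. Hence
$$Ig_k(x)\le1-Ig_j(\Psi(x)).$$
Moreover $\log(\rho_j/\rho_k)>3t$ on $B(x_0,r)$ and $2L_0\varepsilon\le t$, so
$$\tilde\rho_k(x)\le e^{-2t}\rho_j(x)\le e^{-t}\rho_j(\Psi(x)).$$
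A change of variables shows that (A.3) is nonnegative.

Only finitely many overwrites affect any bounded set. Thus $f''$ is well defined and satisfies (A.2). By dominated convergence, the function $a=\sum_i\tilde\rho_i\,If''_i$ satisfies
$$\int a\ge A(f;\rho),\qquad a\le m. \tag{A.4}$$

Every $x\in Z_k$ is overwritten at least once, and only by labels $j$ with $h_j(x)<t$. Together with (A.2), this gives $f''_k=0$ on $\{h_k>4t\}\setminus T_{7t}$. Consequently
$$a=\sum_i\rho_i\,If''_i\quad\text{outside }T_{7t}. \tag{A.5}$$

**Step 3.** Let $x\notin T_{7t}$. By (A.2), $f''$ is supported on at most two labels $i<j$ throughout $B(x,\varepsilon)$. The whole ball receives label $i$ if $\xi<If''_i(x)$. It receives label $j$ if
$$\xi>\sup_{B(x,\varepsilon)}f''_i=1-If''_j(x).$$
By (A.5), the expected integrand of the accuracy $A(\cdot\,;\rho)$ at $x$ is at least $a(x)$.

**Step 4.** Call $x$ *cut* if $B(x,\varepsilon)$ meets two cubes of the grid. Under a uniformly random shift, a given point is cut with probability at most $2d^2\beta\le dt/2$. Fix a shift for which the integral of $m$ over the cut points of $T_{9t}$ is at most $\frac{dt}2\int_{T_{9t}}m$.

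If $B(x,\varepsilon)$ meets no overwritten cube, then $x\notin T_{7t}$ and Step 3 applies. Otherwise $x\in T_{9t}$, because cubes have diameter at most $r$. In that case there are two possibilities.

- If $x$ is not cut, its ball carries a single label $j$ with $h_j(x)\le t$. The integrand is then at least $(1-t)m(x)\ge a(x)-tm(x)$.
- If $x$ is cut, the integrand is at least $0\ge a(x)-m(x)$.

By (A.4), for some value of $\xi$ the output has accuracy at least
$$A(f;\rho)-\Big(t+\frac{dt}2\Big)\int_{T_{9t}}m\ \ge\ A(f;\rho)-2dt\,\mu(T_{9t}).$$
Taking the supremum over $f$ completes the proof. ∎

### A.2. Proof of Proposition 3.4

We use the standard compactness, lower semicontinuity and product rule for $BV$ functions [AFP00, Chapter 3]. We also use the change of variables formula
$$D(u\circ\Phi^{-1})=\Phi_\#\big(\operatorname{cof}(\nabla\Phi)\,Du\big)$$
for orientation-preserving diffeomorphisms $\Phi$.

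For $1<p<\infty$ the norm $\|\cdot\|_*$ is strictly convex. It is also uniformly smooth of power type $\kappa=\min\{2,p/(p-1)\}>1$ [LT79, Section 1.e]. This means that
$$\tfrac12\big(\|\nu+w\|_*+\|\nu-w\|_*\big)\le1+C\|w\|_*^\kappa\qquad\text{whenever }\|\nu\|_*=1. \tag{A.6}$$

Fix a smooth, even probability density $\eta$ that is positive exactly on $U_1$, and let $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. The total variation saved by smoothing $f$ has density
$$\Lambda_\delta=\sum_{i\in J}\Big(\eta_\delta*|Df_i|_*-\|\nabla(\eta_\delta*f_i)\|_*\Big)\ \ge0.$$
The first lemma says that this saving is substantial wherever three labels meet.

**Lemma A.1.** *For every $\theta>0$ there is $c>0$ with the following property. If $f\in BV_{\rm loc}(\mathbb R^d;\Delta_J)$ is vertex-valued and three coordinates of $(\eta_\delta*f)(y)$ are at least $\theta$, then $\Lambda_\delta(y)\ge c/\delta$.*

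*Proof.* By scaling, take $\delta=1$ and $y=0$. Suppose that $f^n$ satisfy the hypothesis and that their values of $\Lambda_1(0)$ tend to zero. The vectors $\int f_i^n\nabla\eta$ are bounded, hence so are the integrals $\int\eta\,d|Df^n_i|_*$. A subsequence therefore converges in $L^1(U_1)$ to a vertex-valued $f\in BV_{\rm loc}(U_1)$. At least three labels occupy positive measure in the limit.

Lower semicontinuity gives
$$\int_{U_1}\eta\,d|Df_i|_*\le\Big\|\int f_i\nabla\eta\Big\|_*=\Big\|\int_{U_1}\eta\,dDf_i\Big\|_*.$$
The integration by parts is justified by using $(\eta-s)_+$ and letting $s\downarrow0$. By strict convexity, $Df_i=\nu_i|Df_i|_*$ on $U_1$ for a constant vector $\nu_i$. Thus $f_i$ is a monotone function of $\langle\nu_i,y\rangle$ on $U_1$. Up to null sets, each label of positive measure occupies $U_1\cap W_i$ for an open half-space $W_i$.

These open sets are pairwise disjoint, and their closures cover $U_1$. Fix one of them. Its flat face $U_1\cap\partial W_i$ is nonempty. Each point of that face lies in the closure of another of the sets, and by disjointness it lies on the corresponding hyperplane $\partial W_j$. There are finitely many hyperplanes, so $\partial W_j=\partial W_i$ for some $j\ne i$. Then labels $i$ and $j$ fill $U_1$, which contradicts the presence of a third label. ∎

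**Lemma A.2.** *Let $f$ be a local minimizer of $\mathcal E$.*

1. *For $R\ge1$, we have $\sum_i|Df_i|_*(U_R)\le CR^{d+1}$.*
2. *If $\ell_j-\ell_i\ge M>0$ on $U(y,2)$, then*
$$\int_{U(y,1)}f_i\le\frac{\operatorname{vol}(U_2)}{e^{M/(4\sqrt d)}-1}.$$

*Proof.* For part 1, take a cutoff $\zeta$ that equals $1$ on $U_R$, is supported in $U_{R+1}$, and has $|\nabla\zeta|\le2$. Comparing $f$ with $(1-\zeta)f+\zeta\mathbf e_1$ gives
$$\sum_i\int\zeta\,d|Df_i|_*\le|J|\int\|\nabla\zeta\|_*+2\int\zeta\max_i|\ell_i|\le CR^{d+1}.$$

For part 2, let $k=M/(4\sqrt d)$ and $\psi=(e^{-k|\cdot-y|}-e^{-2k})_+$. Replace $f_i$ by $(1-\psi)f_i$ and $f_j$ by $f_j+\psi f_i$. By the product rule, the sum of the total variations grows by at most $2\int f_i\|\nabla\psi\|_*$. Minimality and $\|\cdot\|_*\le\sqrt d\,|\cdot|$ yield
$$M\int\psi f_i\le2\int f_i\|\nabla\psi\|_*\le\frac M2\int_{U(y,2)}(\psi+e^{-2k})f_i.$$
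Hence $\int\psi f_i\le e^{-2k}\operatorname{vol}(U_2)$. The claim follows because $\psi\ge e^{-k}-e^{-2k}$ on $U(y,1)$. ∎

*Proof of Proposition 3.4.* Suppose that $f$ is a vertex-valued local minimizer. Fix $N$ with $N(\kappa-1)>d+1$. Let $R$ be large, and set $\delta=R^{-N}$ and $f^\delta=\eta_\delta*f$. Constants below do not depend on $R$.

*Three labels meet on every slice.* Let $V$ be the plane spanned by $a_2-a_1$ and $a_3-a_1$, and let $P$ be the orthogonal projection onto $V$. Choose a point $\bar a$ in the interior of the triangle with vertices $Pa_1,Pa_2,Pa_3$ that lies on none of the segments $[Pa_i,Pa_j]$, $i,j\in J$. There is $\gamma>0$ such that every unit vector $\omega\in V$ has a label $j$ with $\langle a_j-\bar a,\omega\rangle\ge4\gamma$. Define the continuous map
$$\Theta(y)=\sum_if_i^\delta(y)\,(Pa_i-\bar a)\in V.$$

Consider $y=s+R\omega$, where $s\in V^\perp$ and $|s|\le1$. If a label $i$ has $\langle a_i-\bar a,\omega\rangle\le2\gamma$, then $\ell_j-\ell_i\ge2\gamma R-C$ on $U(y,2)$. Lemma A.2 then gives $f_i^\delta(y)\le C\delta^{-d}e^{-cR}$, which tends to zero as $R\to\infty$. Consequently $\langle\Theta(y),\omega\rangle\ge\gamma$ for large $R$, uniformly in $s$ and $\omega$.

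By Brouwer's theorem, $\Theta$ has a zero in each disc $s+(V\cap U_R)$. At such a zero, $\sum_if_i^\delta Pa_i=\bar a$. Since $\bar a$ has positive distance from all the segments, three coordinates of $f^\delta$ are at least $2\theta$ there, for a constant $\theta>0$.

The map $f^\delta$ is $C/\delta$-Lipschitz. Those three coordinates therefore remain at least $\theta$ on a disc of radius $c\delta$ in the slice. We apply Lemma A.1 on this disc and integrate over $s$; when $d=2$ there is a single slice. This gives
$$\int_{U_{R+2}}\Lambda_\delta\ge c\,\delta. \tag{A.7}$$

*Random deformations cost little.* Take a smooth cutoff $\chi$ that equals $1$ on $U_{R+3}$, is supported in $U_{R+4}$, and has $|\nabla\chi|\le2$. For $z$ drawn from $\eta_\delta$, the map $\Phi_z(y)=y+\chi(y)z$ is a diffeomorphism equal to the identity outside $U_{R+4}$. Put $f^z=f\circ\Phi_z^{-1}$.

We have $\det\nabla\Phi_z=1+\langle\nabla\chi,z\rangle$ and
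$$\operatorname{cof}(\nabla\Phi_z)\,\nu=\nu+\langle\nabla\chi,z\rangle\nu-\langle z,\nu\rangle\nabla\chi.$$
The perturbation of $\nu$ is linear in $z$, and the law of $z$ is symmetric. By (A.6),
$$\mathbb E\,|Df_i^z|_*(U_{R+5})\le(1+C\delta^\kappa)\,|Df_i|_*(U_{R+5}).$$
Similarly,
$$\int_{U_{R+5}}\ell_if^z_i=\int_{U_{R+5}}\big(\ell_i+\chi\langle a_i,z\rangle\big)\big(1+\langle\nabla\chi,z\rangle\big)f_i,$$
and the terms linear in $z$ have mean zero. Using part 1 of Lemma A.2, we obtain
$$\mathbb E\,\mathcal E(f^z;U_{R+5})\le\mathcal E(f;U_{R+5})+C\delta^\kappa R^{d+1}. \tag{A.8}$$

*Averaging gains more.* Let $v=\mathbb Ef^z$, which is an admissible competitor. By convexity, $|Dv_i|_*\le\mathbb E|Df_i^z|_*$ as measures. On $U_{R+2}$ we have $f^z=f(\cdot-z)$ and $v=f^\delta$. There the difference between these measures, summed over $i$, has density $\Lambda_\delta$. Combining (A.7) and (A.8),
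$$\mathcal E(v;U_{R+5})-\mathcal E(f;U_{R+5})\le\delta\big(CR^{d+1-N(\kappa-1)}-c\big).$$
This is negative for large $R$, contradicting minimality. ∎

### A.3. Proof of Theorem 3.3

**Lemma A.3.** *Under the hypotheses of Theorem 3.3, there is an integer $n_0$ with the following property. For all $\varepsilon<1/n_0$, $x\in\Sigma$ and $f\in\mathcal F_{\rm det}$, some $\hat f\in\mathcal F$ equals $f$ outside $U(x,n_0\sqrt\varepsilon)$ and satisfies*
$$A(\hat f;\rho)\ge A(f;\rho)+\varepsilon^{(d+1)/2}/n_0.$$

*Proof.* Suppose not. For each $n$, let $\varepsilon_n<1/n$, $x_n\in\Sigma$ and $f^n\in\mathcal F_{\rm det}$ be a counterexample to the statement with $n_0=n$. We will extract a vertex-valued local minimizer of $\mathcal E$, passing to subsequences freely. Assume $x_n\to x_*\in\Sigma$.

*Rescaling.* Let $\tau_n=\sqrt{\varepsilon_n}$ and use the variable $y=(x-x_n)/\tau_n$. In this variable, $I$ is the infimum over balls of radius $\tau_n$. Set
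$$\rho_i^n(y)=\frac{\rho_i(x_n+\tau_ny)}{m(x_n)},\qquad m^n=\max_i\rho_i^n,\qquad H^n_i=\frac{m^n-\rho_i^n}{\tau_n}\ge0.$$
We may assume $H_i^n(0)\to b_i\in[0,\infty]$. The set $J=\{i:b_i<\infty\}$ contains $1,2,3$. For $i\in J$, let $a_i=\nabla\rho_i(x_*)/m(x_*)$ and $\ell_i(y)=\langle a_i,y\rangle-b_i$. By hypothesis, $a_1,a_2,a_3$ are affinely independent.

Since the densities are $C^1$ near $\Sigma$, the following limits hold locally uniformly:
$$m^n\to1,\qquad H_i^n\to H_i:=\max_{j\in J}\ell_j-\ell_i\ \ (i\in J),\qquad H_i^n\to\infty\ \ (i\notin J).$$

For a classifier $v$, define the nonnegative energy density
$$e_n[v]=\frac{m^n-\sum_i\rho_i^n\,Iv_i}{\tau_n}=\sum_iH_i^n\,Iv_i+m^n\sum_i\frac{v_i-Iv_i}{\tau_n}.$$
Replacing $f^n$ by $\tilde v$ changes the accuracy by $m(x_n)\tau_n^{d+1}\int(e_n[f^n]-e_n[\tilde v])$. Hence every $\tilde v$ that equals $f^n$ outside $U_n$ satisfies
$$\int\big(e_n[f^n]-e_n[\tilde v]\big)\le\frac1{n\,m(x_n)}\longrightarrow0. \tag{A.9}$$

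*Gluing.* Fix a smooth $v:\mathbb R^d\to\Delta_J$ and a smooth, compactly supported $\zeta$ with values in $[0,1]$. Put $\tilde v=\zeta v+(1-\zeta)f^n$ and
$$\omega_n(y)=\tau_n^{-1}\sup_{\|y'-y\|<\tau_n}|\zeta(y')-\zeta(y)|.$$
Then $\omega_n\to\|\nabla\zeta\|_*$ uniformly. For $\|y'-y\|<\tau_n$ we have
$$\tilde v_i(y')\ge\zeta(y')\,Iv_i(y)+(1-\zeta(y'))\,If^n_i(y).$$
It follows that
$$I\tilde v_i\ge\zeta\,Iv_i+(1-\zeta)\,If_i^n-\tau_n\omega_n|Iv_i-If^n_i|.$$
Inserting this in (A.9) yields
$$\int\zeta\,e_n[f^n]\le\int\zeta\,e_n[v]+\int\omega_nm^n\sum_i|Iv_i-If_i^n|+o(1). \tag{A.10}$$

*Compactness.* Taking $v\equiv\mathbf e_1$ in (A.10) shows that $e_n[f^n]$ is bounded in $L^1_{\rm loc}$. With distance measured in $\|\cdot\|$, let
$$u_i^n=\min\big\{1,\ \operatorname{dist}(\cdot,\{f^n_i=0\})/\tau_n\big\}.$$
Because $f^n$ is deterministic,
$$If_i^n\le u_i^n\le f_i^n,\qquad\|\nabla u_i^n\|_*\le\frac{f_i^n-If_i^n}{\tau_n}\quad\text{a.e.}$$
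Thus $u^n$ is bounded in $BV_{\rm loc}$, and $f_i^n-If_i^n\to0$ in $L^1_{\rm loc}$. Along a subsequence, $u^n$, $f^n$ and $If^n$ all converge in $L^1_{\rm loc}$ to the same vertex-valued $f\in BV_{\rm loc}$. For $i\notin J$ we have $f_i=0$, since $H_i^n\to\infty$.

*Minimality.* Write
$$\mathcal E_\zeta(v)=\sum_{i\in J}\Big(\int\zeta\,d|Dv_i|_*+\int\zeta H_iv_i\Big).$$
Lower semicontinuity applied to $u^n$ gives $\liminf_n\int\zeta e_n[f^n]\ge\mathcal E_\zeta(f)$. For smooth $v$, Taylor's formula gives $\int\zeta e_n[v]\to\mathcal E_\zeta(v)$. So (A.10) becomes
$$\mathcal E_\zeta(f)\le\mathcal E_\zeta(v)+\int\|\nabla\zeta\|_*\sum_i|v_i-f_i|.$$
By mollification, this holds for every $v\in BV_{\rm loc}(\mathbb R^d;\Delta_J)$.

If $v=f$ outside a compact set, choose $\zeta=1$ near that set, so that the last term vanishes. The function $\max_j\ell_j$ cancels from the comparison because $\sum_iv_i=\sum_if_i=1$. Hence $f$ is a local minimizer of $\mathcal E$, contradicting Proposition 3.4. ∎

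*Proof of Theorem 3.3.* Take a maximal subset of $\Sigma$ whose points are at Euclidean distance at least $3n_0\sqrt\varepsilon$ from each other. The balls of that radius around these points cover $\Sigma$. Since $\mathcal H^{d-2}(\Sigma)>0$, there are at least $c\,\varepsilon^{-(d-2)/2}$ such points for small $\varepsilon$.

Given $f\in\mathcal F_{\rm det}$, apply Lemma A.3 at each of them. For small $\varepsilon$, no attack ball meets two of the modified regions, so the gains add. The resulting randomized classifier improves on $f$ by at least
$$c\,\varepsilon^{-(d-2)/2}\cdot\varepsilon^{(d+1)/2}/n_0=c'\varepsilon^{3/2}.$$
The constant $c'$ does not depend on $f$. ∎

### A.4. Proof of Theorem 3.6

*Proof.* Condition (3.1) holds by compactness and convexity of $\mathcal X$. The sets $T_s$ are compact and decrease to $T_0$. If $T_0$ is empty, then $T_s$ is empty for small $s$, and part 1 follows from Theorem 3.1.

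For $Y\subseteq\mathcal Y$ with $|Y|\ge3$ and $i_0=\min Y$, let
$$g_Y=\big(\log(\rho_i/\rho_{i_0})\big)_{i\in Y\setminus\{i_0\}}.$$
The prior enters only through the additive constants $\log(\pi_i/\pi_{i_0})$. By Sard's theorem, for almost every $\pi$, zero is a regular value of every $g_Y$ restricted to the relative interior of every face of $\mathcal X$, including $\mathcal X$ itself. Fix such a prior and suppose that $T_0\neq\emptyset$.

*Upper bound.* Let $x_0\in T_0$ have Bayes-optimal label set $Y$. On a small neighborhood of $x_0$, the functions $h_i$ with $i\notin Y$ are bounded away from zero. For any three labels of $Y$, their two log-ratios form a submersion to $\mathbb R^2$ there. After shrinking the neighborhood, the part of $T_s$ inside it therefore has volume $O(s^2)$.

Finitely many such neighborhoods cover $T_s$ for all small $s$. Hence $\mu(T_s)=O(s^2)$, and Theorem 3.1 gives $G(\varepsilon)=O(\varepsilon^{3/2})$.

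*Lower bound.* Let $x_0$ and $Y$ be as above, with $x_0$ in the relative interior of a face $F$. Fix $z\in\operatorname{int}\mathcal X$. The differential of $g_Y$ along $F$ is onto. By the implicit function theorem, for small $s>0$ there is $x_s\in F$ near $x_0$ with
$$g_Y\big((1-s)x_s+sz\big)=0.$$
This gives an interior point whose Bayes-optimal label set is $Y$.

Since $g_Y$ is a submersion at that point, there is a nearby point where exactly three labels are Bayes-optimal. Around the latter point, those three labels tie along a $(d-2)$-dimensional submanifold, with independent gradient differences. Theorem 3.3 applies to a compact piece of this submanifold. ∎

### A.5. Proof of Corollary 4.1

*Proof.* Let $Q$ be the common covariance and $|x|_Q=|Q^{-1/2}x|$. Write
$$\rho_i(x)=\exp\big(\ell_i(x)-|x|_Q^2/2\big).$$
The functions $\ell_i$ are affine, and any three of their gradients $a_i$ are affinely independent.

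*Lower bound.* Let $V$ be spanned by $a_2-a_1$ and $a_3-a_1$. On any plane parallel to $V$, the epigraph of $\max_i\ell_i$ is a three-dimensional polyhedron containing no line. It therefore has a vertex, and a vertex lies above a triple tie. So $T_0$ projects onto all of $V^\perp$.

The set $T_0$ is a finite union of closed sets, one for each triple of labels. One of them must have a compact subset of positive $\mathcal H^{d-2}$ measure. On that subset, $\nabla(\rho_j-\rho_i)=m\,(a_j-a_i)$ for labels in the triple, so Theorem 3.3 applies.

*Upper bound.* For distinct $i,j,k$, the image of $\mu$ under $(\ell_j-\ell_i,\ \ell_k-\ell_i)$ has a bounded density on $\mathbb R^2$. Hence $\mu(T_s)=O(s^2)$.

The log-densities are not Lipschitz, so we modify their common factor. Let $M=\varepsilon^{-1/4}$. Where $|x|_Q>M$, replace $|x|_Q^2/2$ by $M|x|_Q-M^2/2$. This leaves the likelihood ratios and the sets $T_s$ unchanged. It changes the densities by $O(e^{-cM^2})$ in $L^1$, and so changes $G(\varepsilon)$ and $\mu(T_s)$ by at most that order.

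The modified densities satisfy (3.1) with $L=O(1)$ and $L_0=O(M)$. Thus $t=O(\sqrt\varepsilon)$ in (3.2), and Theorem 3.1 gives $G(\varepsilon)=O(\varepsilon^{3/2})$. ∎
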